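\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Rank Separations in Attention Layers:\\How Many Low-Rank Heads is a Full-Rank Head Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can many softmax attention heads of low rank replace one head of full rank? Known separations show that their number may have to grow rapidly with the dimension $d$, and it has been conjectured that it must also grow with the context length. We answer the question for a single attention layer, in terms of the accuracy $\epsilon$ and a bound $B$ on the logits of the target head. On every input distribution, $(1/\epsilon)^{O(B^2)}$ heads with rank-one query-key matrices suffice, whatever the dimension and the context length. The exponent $2$ is optimal, and it marks a sharp transition: at constant accuracy, one head of rank $O(B^2)$ is enough, whereas rank $B^{2-\delta}$ can require $\exp(B^{2-\delta})$ heads, even with unrestricted weights. For approximation on all inputs simultaneously the answer is different. With bounded value matrices and any fixed rank, $d^{\Theta(e^B\log(1/\epsilon))}$ heads are necessary and sufficient as $d\to\infty$. In neither setting does the number of heads grow with the context length.
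\end{abstract}

\section{Introduction}

A growing body of theory asks how the number and the rank of attention heads affect what a transformer can express (e.g., \citet{bhojanapalli,sanford,amsel,yu,rajaraman}). The most basic version of this question concerns one layer. An \emph{input} is a context $X=(x_1,\dots,x_N)$ of any length $N\ge1$ and a query $y$, with $y$ and all the tokens $x_i$ in the unit ball of $\R^d$. Writing
\[
F_X(u)=\frac{\sum_{i=1}^N x_i\exp\ip{x_i,u}}{\sum_{i=1}^N\exp\ip{x_i,u}},
\]
a \emph{head} is a map $(X,y)\mapsto VF_X(My)$ with $V,M\in\R^{d\times d}$. Its \emph{rank} is the rank of the query-key matrix $M$, and a \emph{layer} is a sum of heads. In practice the rank is much smaller than $d$, while theoretical work often assumes that it is full.

\citet{amsel} asked whether additional heads can make up for low rank. They studied the function which returns the token nearest to $y$, on random inputs from the sphere. One full-rank head approximates it arbitrarily well. For heads of rank $r$ and contexts of length $N=2$, they showed that this function is
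\begin{itemize}
\item Hard to approximate with few heads: Mean squared error $\eta$ requires $(d/r)^{\Omega(1/\eta)}$ heads when $\eta$ is fixed and $d/r$ is large, and exponentially many when $\eta\lesssim1/d$ and $r\ll d$.
\item Possible to approximate with many: About $d^{2/\eta^2}$ rank-one heads suffice, and polynomially many suffice if a second layer is added.
\end{itemize}
Their constructions are specific to two tokens. They conjectured that full rank is necessary for long contexts, in the sense that every low-rank construction must pay for $N$. Thus the general problem remained open:
\begin{quote}
\emph{Can one layer of low-rank heads replace an arbitrary full-rank head on contexts of all lengths?}
\end{quote}

The lower bounds above involve a parameter which does not appear in their statements. Inner products of random unit vectors are of order $1/\sqrt d$, so the head $F_X(By)$ finds the nearer of two tokens only if $B=\Omega(\sqrt d)$. The dimension and the scale of the logits therefore grow together, and either could be the source of the hardness. \citet{safran} met a similar ambiguity in depth separations for feedforward networks, where the hidden parameter is the Lipschitz constant. They showed that for radial functions, the exponential separation disappears once this constant and the accuracy are fixed. This suggests a quantitative form of the problem:
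\begin{quote}
\emph{How many low-rank heads are needed to approximate a head with logits bounded by $B$ to accuracy $\eps$, and which of $d$, $N$ and $B$ is responsible for the cost?}
\end{quote}

\textbf{Our Results.} The answer to the first question is positive, already for rank one. The answer to the second depends on how the error is measured.

In mean square, over an arbitrary distribution, $(1/\eps)^{O(B^2)}$ rank-one heads suffice (Thm.~\ref{thm:main}). This number depends on neither $d$ nor $N$, and the heads are chosen without looking at the data. A single head suffices once the rank reaches $25B^2/\eps^2$ (Thm.~\ref{thm:one}). Both results have the right power of $B$: for every $\delta>0$, constant accuracy with rank $B^{2-\delta}$ can require $\exp(B^{2-\delta})$ heads (Thm.~\ref{thm:lower}). So there is a critical rank $B^{2-o(1)}$. Below it, the worst-case number of heads is $\exp(B^{2-o(1)})$, the same as for rank one.

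For uniform approximation over all inputs, the dimension does matter. With bounded value matrices and fixed rank, the number of heads is $d^{\Theta(e^B\log(1/\eps))}$ for large $d$ (Thms.~\ref{thm:unif} and~\ref{thm:uniflower}). It also follows that one fixed layer of rank-one heads approximates the nearest neighbor function for all $N$ at once, so the conjectured dependence on $N$ does not occur (Corollary~\ref{cor:nn}).

Our main construction adapts the method of \citet{safran}. They compute the mean of a random exponential neuron as a power series, isolate its terms by solving a Vandermonde system, assemble the target from these terms, and replace means by samples. We do the same with a random rank-one head. The new difficulty is that the role of the exponential is played by $F_X$, which is a different unknown function for every context. One set of coefficients has to work for all of them.

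Two other lines of work approximate attention with guarantees that are independent of $N$. \citet{furuya} prove a universal approximation theorem with one-dimensional heads. It uses feedforward blocks and unbounded depth, and gives no size bound. Kernel methods expand $\exp\ip{x,y}$ in random or polynomial features \citep{choromanski,zheng,lu}, and then divide one sum over all the features by another. A multi-head layer has no such operation, since each head is normalized separately and the results are only added.

We note what our results leave open. They concern a single layer, and we make no attempt to optimize constants. We do not know the joint dependence on $B$ and $\eps$ in mean square, nor whether the bound on the value matrices in Thm.~\ref{thm:uniflower} can be removed.

\section{Main Results}

We now state the theorems and outline their proofs, which appear in full in Sec.~\ref{sec:proofs}. Norms are Euclidean or operator norms, logarithms are natural, and ``rank $r$'' means rank at most $r$. Throughout, $B\ge1$, and a head $T(X,y)=VF_X(My)$ is \emph{$B$-bounded} if $\norm V\le1$ and $\norm M\le B$.

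\subsection{Approximation with a Dimension-Free Number of Heads}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. For every $d$, every $B$-bounded head $T$ and every $\eps\in(0,1/2]$, there is a random layer $\hat T$ of at most $(1/\eps)^{CB^2}$ rank-one heads, with value matrices of norm at most $1$, such that
\[
\E_{\hat T}\norm{\hat T(X,y)-T(X,y)}^2\le\eps^2\qquad\text{for every input }(X,y).
\]
Consequently, for every distribution over inputs, some fixed layer of this size has mean squared error at most $\eps^2$.
\end{theorem}

In the standard parameterization, the value matrix of a rank-$r$ head also has rank $r$. Any of our heads is a sum of $\lceil d/r\rceil$ such heads, obtained by splitting $V$. For fixed $B$ and $\eps$, the theorem thus gives $O(d)$ standard rank-one heads and $O(d^2)$ parameters, a constant multiple of the size of the target. The order $d$ is unavoidable: if $V=I$ and the context is one uniformly random unit vector, the ranges of the value matrices must span $(1-\eps^2)d$ dimensions.

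The proof expresses $F_X(z)$, where $z=My$, through values $F_X(s\,g\ip{q,z})$, where $s$ is a scale and $g,q$ are Gaussian vectors with correlation $c$. It has four steps:
\begin{itemize}
\item The mean of $F_X(s\,g\ip{q,z})$ is a power series in $c$ (Lemma~\ref{lem:mean}). A combination of several values of $c$ isolates any one of its coefficients (Lemma~\ref{lem:extract}).
\item The $\ell$-th coefficient is a Hermite coefficient of $F_X$ in the direction of $z$, blurred across scales by the random factor $\ip{q,z}$. A combination of scales $s$ undoes most of the blur (Lemma~\ref{lem:deconv}).
\item Gaussian noise of small constant variance \emph{per coordinate} hardly changes $F_X$ (Lemma~\ref{lem:smooth}). As a result, the Hermite coefficients of order $O(B^2\log(1/\eps))$ determine $F_X(z)$ up to error $\eps$ (Lemma~\ref{lem:repr}).
\item Together these give a signed mixture of rank-one heads, whose total mass does not depend on $d$ or $X$. We sample the layer from it.
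\end{itemize}

The stability to noise also shows that a random projection in the style of \citet{jl} preserves attention, with no factor of $\log N$ in the rank.

\begin{theorem}\label{thm:one}
For every $B$-bounded head $T$ and every $r\ge1$, there is a random head $\hat T$ of rank $r$ such that $\E_{\hat T}\norm{\hat T(X,y)-T(X,y)}^2\le25B^2/r$ for every input.
\end{theorem}

\subsection{Uniform Approximation with $\mathrm{poly}(d)$ Heads}

The layer of Thm.~\ref{thm:main} may fail on contexts chosen after its weights are known. The next result covers these as well.

\begin{theorem}\label{thm:unif}
There is a universal constant $C$ such that for every $B$-bounded head $T$ and every $\eps\in(0,1/2]$, there is a layer $\hat T$ of at most $(2Bd)^{Ce^B\log(1/\eps)}$ rank-one heads, all of whose matrices have norm at most $1$, with
\[
\sup_{N\ge1}\ \sup_{X,y}\ \norm{\hat T(X,y)-T(X,y)}\le\eps.
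\]
\end{theorem}

Here we extract the Taylor coefficients of $F_X$ at the origin from dilated copies of a head. The Taylor series itself can diverge when $B>\pi/2$, because the denominator of $F_X$ has complex zeros. We therefore resum it through a conformal map, as in the interpolation method for partition functions \citep{barvinok}.

\begin{corollary}\label{cor:nn}
Let $\mathrm{NN}(X,y)$ be the token nearest to $y$. For every $d\ge2$ and $\eps>0$ there is one layer $\hat T$ of finitely many rank-one heads such that, for all $N\ge1$,
\[
\E\norm{\hat T(X,y)-\mathrm{NN}(X,y)}^2\le\eps^2,
\]
where $x_1,\dots,x_N,y$ are independent and uniform on the unit sphere.
\end{corollary}

The proof is in Appendix~\ref{app:nn}. The size of this layer grows with $d$ and $1/\eps$, as the lower bounds of \citet{amsel} require.

\subsection{Impossibility of Approximation with Fewer Heads}

Both of our lower bounds use the target $F_X(By)$, that is, $V=I$ and $M=BI$.

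\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $B_0$ such that for all $B\ge B_0$ and $d\ge B^2$, there is a distribution over inputs, with contexts of length $B^{O_\delta(1)}$, with the following property. Every layer $\hat T$ of heads of rank $r\le B^{2-\delta}$, with arbitrary weights, which satisfies
\[
\E\norm{\hat T(X,y)-F_X(By)}^2\le\frac1{400}
\]
has at least $\exp(B^{2-\delta})$ heads.
\end{theorem}

The usual scaling, with tokens of norm $\sqrt d$ and logits $\ip{x,y}/\sqrt d$, corresponds to $B=\sqrt d$. In this case, heads of rank $d^{0.99}$ must number at least $\exp(d^{0.99})$ for large $d$. At constant error, the bound of \citet{amsel}, which is for a rotation-invariant distribution, is polynomial in $d$.

The proof encodes a DNF formula of high approximate degree \citep{sherstovdnf} in the context and uses the pattern matrix method \citep{sherstovpm}. This combination is due to \citet{jlmw}, following \citet{jayaram}, who used it to bound the dimension of single-vector embeddings. It yields a bound on matrix rank. That does not apply to heads directly, since even one rank-one head can produce an output matrix of very high rank. We close this gap by perturbing the query with a polynomial kernel.

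\begin{theorem}\label{thm:uniflower}
Fix $B\ge1$ and $\eps\in(0,1/16]$, and let $n=\lfloor\frac12(e^B-1)\log\frac1{4\eps}\rfloor$. There is $c=c(B,\eps)>0$ such that for all $d\ge2$ and $r\ge1$, every layer of $H$ heads of rank $r$, with value matrices of norm at most $1$, which is within $\eps$ of $F_X(By)$ on all inputs satisfies
\[
H\ge c\left(\frac d{r\log^3d}\right)^{n/2}.
\]
\end{theorem}

Since $n=\Theta(e^B\log(1/\eps))$, this matches the exponent of Thm.~\ref{thm:unif} up to a universal constant whenever $r\le d^{0.99}$ and $d$ is large. The query-key matrices are unrestricted. For larger value matrices $V_h$, splitting heads shows that the same bound holds for $H\lceil\max_h\norm{V_h}\rceil$.

\section{Proofs}\label{sec:proofs}

Below, $g,g'$ are independent standard Gaussian vectors in $\R^d$, and $Z$ is an independent standard Gaussian scalar, with density $\varphi$. We write $\mathrm{He}_\ell$ for the monic Hermite polynomials and $h_\ell=\mathrm{He}_\ell/\sqrt{\ell!}$ for the orthonormal ones.

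\subsection{Proof of Thm.~\ref{thm:main}}

The first lemma contains everything we need to know about softmax, apart from $\norm{F_X}\le1$.

\begin{lemma}\label{lem:smooth}
For every context $X$, the map $F_X$ is $1$-Lipschitz. For every $z\in\R^d$:
\begin{enumerate}
\item For each unit vector $v$ and each $m\ge1$, there is a polynomial $P$ of degree less than $m$, with $P(0)=\ip{v,F_X(z)}$, such that $|\E\ip{v,F_X(z+\sigma g)}-P(\sigma^2)|\le(4m\sigma^2)^m$ for all $\sigma$.
\item $\E\norm{F_X(z+\sigma g)-F_X(z)}^2\le9\sigma^2$ for all $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$, and let $\xi$ be a token drawn with probability proportional to $\exp\ip{x_i,u}$. The Jacobian of $F_X$ at $u$ is the covariance of $\xi$. It is positive semidefinite with trace at most $1$, so its Frobenius norm is at most $1$. In particular, $F_X$ is $1$-Lipschitz.

Let $\phi=\ip{v,F_X}$. Its $k$-th directional derivative $\partial_g^k\phi(u)$ is the joint cumulant of $\ip{v,\xi}$ and $k$ copies of $\ip{g,\xi}$. This cumulant is a sum, over partitions $\pi$ of the $k+1$ variables, of $\pm(|\pi|-1)!$ times the product of the moments of the blocks. By $|\ip{v,\xi}|\le1$ and H\"older's inequality, each product is at most $\E_\xi|\ip{g,\xi}|^k$ in absolute value.

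The sum $\sum_\pi(|\pi|-1)!$ counts ordered partitions whose first block contains the first variable. Each of these arises by ordering the other $k$ variables and cutting before some of them, so there are at most $2^kk!$. Hence
\[
|\partial_g^k\phi(u)|\le2^kk!\,\E_\xi|\ip{g,\xi}|^k.
\]
Take $k=2m$ and average over $g$. Since $\E_g\partial_g^{2m}\phi=(2m-1)!!\,\Delta^m\phi$ and $\E_g\ip{g,\xi}^{2m}\le(2m-1)!!$, we obtain $|\Delta^m\phi|\le4^m(2m)!$ everywhere.

By the heat equation, the $m$-th derivative of $t\mapsto\E\phi(z+\sqrt t\,g)$ is $2^{-m}\E\Delta^m\phi(z+\sqrt t\,g)$. Part 1 follows from Taylor's theorem, as $2^m(2m)!/m!\le(4m)^m$.

For part 2, the Gaussian Poincar\'e inequality and the Frobenius bound show that the total variance of $F_X(z+\sigma g)$ is at most $\sigma^2$. By part 1 with $m=1$, its mean is within $\min\{2,4\sigma^2\}$ of $F_X(z)$. The square of this is at most $8\sigma^2$.
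\end{proof}

The next lemma is a variant of the Vandermonde argument of \citet[Lemma 3]{safran}. Its weights do not depend on the power series.

\begin{lemma}\label{lem:extract}
Let $n\ge1$, $\gamma\in(0,1/2]$, and $c_j=\gamma j/(2n)$ for $0\le j\le2n$. For each $0\le\ell<n$ there are reals $\beta_{\ell j}$ with $\sum_j|\beta_{\ell j}|\le(120/\gamma)^n$, such that every power series $A(c)=\sum_k\alpha_kc^k$ with all $|\alpha_k|\le1$ satisfies
\[
\Big|\sum_j\beta_{\ell j}A(c_j)-\alpha_\ell\Big|\le(120\gamma)^n.
\]
\end{lemma}

\begin{proof}
Let $p=2n$, and let $L_0,\dots,L_p$ be the Lagrange polynomials of the nodes $j/p$. The absolute values of the coefficients of $L_j$ sum to at most $(2p)^p/(j!(p-j)!)$. Summing over $j$ gives $(4p)^p/p!\le(4e)^p\le120^n$. Let $\beta_{\ell j}$ be $\gamma^{-\ell}$ times the coefficient of degree $\ell$ in $L_j$. The formula is then exact for polynomials of degree at most $2n$. The rest of the series is at most $\sum_{k>2n}\gamma^k\le\gamma^{2n}$ at every node, so it contributes at most $(120/\gamma)^n\gamma^{2n}$.
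\end{proof}

For the rest of this subsection, fix a context $X$, a unit vector $v$, and a point $z=\rho\theta$ with $\norm\theta=1$ and $0\le\rho\le B$. None of the weights we construct will depend on these. Define
\begin{align*}
f(u)&=\tfrac12\ip{v,F_X(u)-F_X(0)},\\
J_\ell(t)&=\E\big[h_\ell(\ip{\theta,g})\,f(\rho tg)\big],\\
\alpha_\ell(s)&=\E\big[h_\ell(Z)\,J_\ell(sZ)\big].
\end{align*}
Then $|f|\le1$ and $J_\ell(-t)=(-1)^\ell J_\ell(t)$. Cauchy--Schwarz and part 2 of Lemma~\ref{lem:smooth} give
\begin{equation}\label{eq:J}
|J_\ell(t)|\le\min\{1,3B|t|\},\qquad|\alpha_\ell(s)|\le\min\{1,3B|s|\}.
\end{equation}

\begin{lemma}\label{lem:mean}
Let $|c|<1$ and $q=cg+\sqrt{1-c^2}\,g'$. Then $\E f(s\,gq^\top z)=\sum_{\ell\ge0}\alpha_\ell(s)c^\ell$.
\end{lemma}

\begin{proof}
Put $\zeta=\ip{q,\theta}$, so that $s\,gq^\top z=\rho s\zeta g$. By Mehler's formula, the law of $(g,\zeta)$ has density $\sum_\ell c^\ell h_\ell(\ip{\theta,g})h_\ell(\zeta)$ with respect to the law of the independent pair $(g,Z)$. The series converges in $L_2$ and $f$ is bounded, so we may integrate term by term.
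\end{proof}

By Lemmas~\ref{lem:extract} and~\ref{lem:mean}, mixtures of rank-one heads can compute $\alpha_\ell$. We next pass from $\alpha_\ell$ to a local average of $J_\ell$. Given $n\ge1$, let
\[
\Lambda=\exp(Z/\sqrt n),\qquad\text{so that}\qquad\E\Lambda^k=\exp\big(k^2/(2n)\big).
\]

\begin{lemma}\label{lem:deconv}
There is a universal constant $C_0>0$ such that for all $0\le\ell<n$ there is a continuous $w_\ell:\R\to\R$, depending only on $\ell$ and $n$, with $|w_\ell(u)|\le e^{C_0n-u/2}$ and
\[
\int_\R w_\ell(u)\,\alpha_\ell(te^u)\,du=\E J_\ell(t\Lambda)\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Let $\kappa(x)=2h_\ell(e^x)\varphi(e^x)e^x$. Since $h_\ell$ and $J_\ell$ have the same parity,
\begin{equation}\label{eq:conv}
\alpha_\ell(te^u)=\int_\R\kappa(x)J_\ell(te^{u+x})\,dx.
\end{equation}
We will choose $w_\ell$ so that $w_\ell*\kappa$ is the density of $\log\Lambda$. For $\lambda=\frac12+i\omega$ with $\omega\in\R$, let
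\[
\mu_\ell(\lambda)=\int_\R\kappa(x)e^{\lambda x}dx=2\int_0^\infty s^\lambda h_\ell(s)\varphi(s)\,ds.
\]
We have $\mu_0(\lambda)=2^{\lambda/2}\Gamma(\frac{\lambda+1}2)/\sqrt\pi$ and $\mu_1(\lambda)=\mu_0(\lambda+1)$. The Gamma function has no zeros, so Stirling's formula gives $|\mu_0(\lambda)|,|\mu_1(\lambda)|\ge c\,e^{-|\omega|}$ for a universal $c>0$.

Integrating the identity $(s\,\mathrm{He}_\ell\,\varphi)'=-(\mathrm{He}_{\ell+2}+\ell\,\mathrm{He}_\ell)\varphi$ against $s^\lambda$ gives
\[
\mu_{\ell+2}(\lambda)=\frac{\lambda-\ell}{\sqrt{(\ell+1)(\ell+2)}}\,\mu_\ell(\lambda).
\]
As $|\lambda-\ell|\ge|\ell-\frac12|$, the fraction has modulus at least $1/5$ for every integer $\ell\ge0$. Thus $|\mu_\ell(\lambda)|\ge c\,5^{-n}e^{-|\omega|}$ for $\ell<n$. Define
\[
w_\ell(u)=\frac1{2\pi}\int_\R\frac{e^{\lambda^2/(2n)}}{\mu_\ell(\lambda)}\,e^{-\lambda u}\,d\omega.
\]
This is real by conjugate symmetry. It satisfies the stated bound, because $\int e^{|\omega|-\omega^2/(2n)}d\omega\le2\sqrt{2\pi n}\,e^{n/2}$. By Fubini's theorem,
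\[
(w_\ell*\kappa)(s)=\frac1{2\pi}\int_\R e^{\lambda^2/(2n)-\lambda s}\,d\omega,
\]
and by Fourier inversion this is the density of $N(0,1/n)$ at $s$. Finally, multiply (\ref{eq:conv}) by $w_\ell(u)$, integrate, and substitute $s=u+x$. The double integral converges absolutely, since by (\ref{eq:J}) its integrand is at most a constant times $|\kappa(x)|e^{x/2}\cdot e^{-s/2}\min\{1,e^s\}$.
\end{proof}

It remains to recover $f(z)$ from these local averages.

\begin{lemma}\label{lem:repr}
Let $m\ge1$ be an integer, $\tau=(32e^3mB^2)^{-1/2}$ and $n=\lceil e^4/\tau^2\rceil$. There are reals $a_{i\ell}$ and $t_{i\ell}\in(0,1]$, depending only on $m$ and $B$, such that $\sum_{i,\ell}|a_{i\ell}|\le e^{3n}$ and
\[
\Big|f(z)-\sum_{i=0}^m\sum_{\ell=0}^{n-1}a_{i\ell}\,\E J_\ell(t_{i\ell}\Lambda)\Big|\le2e^{-m}.
\]
\end{lemma}

\begin{proof}
We first add noise to $z$ and extrapolate to zero noise. Let $b_0,\dots,b_m$ be the values at $0$ of the Lagrange polynomials of the nodes $1+i/m$. Then $|b_i|\le(2m)^m/(i!(m-i)!)$, so $\sum_i|b_i|\le(4e)^m$. Let $t_i=\tau\sqrt{1+i/m}$. Every polynomial $P$ of degree at most $m$ satisfies $\sum_ib_iP(\rho^2t_i^2\Lambda^2)=P(0)$. Part 1 of Lemma~\ref{lem:smooth}, applied conditionally on $\Lambda$, therefore gives
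\begin{equation}\label{eq:rich}
\Big|f(z)-\sum_ib_i\,\E f(z+\rho t_i\Lambda g)\Big|\le(4e)^m(8mB^2\tau^2)^m\,\E\Lambda^{2m}=e^{-2m+2m^2/n}\le e^{-m},
\end{equation}
where we used $n\ge4m$.

Next we move the center of the noise to the origin. For $t>0$, let $G(a)=\E f(az+\rho tg)=\E f(\rho t(g+a\theta/t))$. Differentiating the Gaussian density gives
\[
G^{(\ell)}(a)=t^{-\ell}\,\E\big[\mathrm{He}_\ell(\ip{\theta,g})f(az+\rho tg)\big].
\]
So $G^{(\ell)}(0)=t^{-\ell}\sqrt{\ell!}\,J_\ell(t)$, and $|G^{(n)}|\le t^{-n}\sqrt{n!}$ everywhere. By Taylor's theorem,
\[
\Big|\E f(z+\rho tg)-\sum_{\ell<n}\frac{t^{-\ell}}{\sqrt{\ell!}}J_\ell(t)\Big|\le\frac{t^{-n}}{\sqrt{n!}}.
\]
Substitute this into (\ref{eq:rich}) with $t=t_i\Lambda$. Since $t_i\ge\tau$, $\E\Lambda^{-n}=e^{n/2}$ and $n!\ge(n/e)^n$, the additional error is at most
\[
(4e)^m\Big(\frac{e^2}{n\tau^2}\Big)^{n/2}\le(4e)^me^{-n}\le e^{-m}.
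\]
Shifting the mean of $Z$ shows that $\E[\Lambda^{-\ell}J_\ell(t_i\Lambda)]=e^{\ell^2/(2n)}\E J_\ell(t_ie^{-\ell/n}\Lambda)$. The approximation thus holds with
\[
t_{i\ell}=t_ie^{-\ell/n},\qquad a_{i\ell}=b_i\,\frac{t_i^{-\ell}}{\sqrt{\ell!}}\,e^{\ell^2/(2n)}.
\]
Finally, $\tau^{-2\ell}/\ell!\le e^{1/\tau^2}\le e^n$, so $\sum|a_{i\ell}|\le(4e)^m\,n\,e^n\le e^{3n}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $m=\lceil\log(16/\eps)\rceil$ in Lemma~\ref{lem:repr}. Then $n=O(B^2\log(1/\eps))$ and $n\ge\max\{m,6B\}$. Apply Lemma~\ref{lem:deconv} to each term, and discard the range $u<-U$, where $U=2(C_0+5)n$. By (\ref{eq:J}), the discarded part is at most
\[
e^{3n}\int_{-\infty}^{-U}e^{C_0n-u/2}\cdot3Be^u\,du=6Be^{-2n}\le e^{-m}.
\]
Hence
\begin{equation}\label{eq:mix}
\Big|f(z)-\sum_{i,\ell}a_{i\ell}\int_{-U}^\infty w_\ell(u)\,\alpha_\ell(t_{i\ell}e^u)\,du\Big|\le3e^{-m}.
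\end{equation}
The total weight $\sum_{i,\ell}|a_{i\ell}|\int_{-U}^\infty|w_\ell|$ is at most $2e^{3n+C_0n+U/2}\le e^{C_1n}$, where $C_1=2C_0+9$.

Now apply Lemma~\ref{lem:extract}, with the universal constant $\gamma=e^{-C_1-1}/120$, to the series of Lemma~\ref{lem:mean}. This replaces each $\alpha_\ell(s)$ in (\ref{eq:mix}) by $\sum_j\beta_{\ell j}\E f(s\,gq_j^\top z)$, where $q_j=c_jg+(1-c_j^2)^{1/2}g'$. The error grows by at most $e^{C_1n}(120\gamma)^n=e^{-n}$, and the total weight is multiplied by at most $(120/\gamma)^n$.

We have obtained a signed measure $\nu$ on rank-one matrices $R$, of total variation $e^{O(n)}$, such that $|f(z)-\int f(Rz)\,d\nu(R)|\le4e^{-m}$. It does not depend on $X$, $v$ or $z$. Since $f(0)=0$, we may add an atom at $R=0$ so that $\int d\nu=1$, and the total variation $W\ge1$ is still $e^{O(n)}$. The terms $F_X(0)$ in the definition of $f$ now cancel. Taking the supremum over $v$ gives
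\[
\Big\lVert F_X(z)-\int F_X(Rz)\,d\nu(R)\Big\rVert\le8e^{-m}\le\frac\eps2\qquad\text{for all $X$ and all }\norm z\le B.
\]

Let $H=\lceil2W^2/\eps^2\rceil=(1/\eps)^{O(B^2)}$. Draw $R_1,\dots,R_H$ independently from $|\nu|/W$, let $\sigma_h=\frac{d\nu}{d|\nu|}(R_h)\in\{\pm1\}$, and set
\[
\hat T(X,y)=\sum_{h=1}^H\frac{\sigma_hW}H\,VF_X(R_hMy).
\]
This is a layer of rank-one heads with value matrices of norm at most $W/H\le1$. On every input, its bias is at most $\eps/2$. Its variance is at most $W^2/H\le\eps^2/2$, because $\norm{F_X}\le1$. This proves the first claim, and the second follows by averaging over the input distribution.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:one}}

Let $G$ be a $d\times r$ standard Gaussian matrix, and let $\hat T(X,y)=VF_X(\frac1rGG^\top My)$. Write $z=My=\rho\theta$ as before, and let $\chi=\norm{G^\top\theta}$, so that $\chi^2$ is chi-squared with $r$ degrees of freedom. The matrix $(I-\theta\theta^\top)G$ is independent of $G^\top\theta$. Hence $\frac1rGG^\top z$ has the same law as
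\[
z+\frac{\rho\chi}r\,g+\rho\Big(\frac{\chi^2}r-1-\frac{\chi\ip{g,\theta}}r\Big)\theta,
\]
with $g$ independent of $\chi$. The last term has second moment $3\rho^2/r$. As $F_X$ is $1$-Lipschitz, removing it changes the output by at most $\sqrt3B/\sqrt r$ in $L_2$. By part 2 of Lemma~\ref{lem:smooth}, applied conditionally on $\chi$, removing the middle term then changes it by at most $3B/\sqrt r$. Since $3+\sqrt3<5$, the theorem follows.\qed

\subsection{Proof of Thm.~\ref{thm:unif}}

Let $P_j:\R^d\to\R^d$ be the homogeneous term of degree $j$ in the Taylor series of $F_X$ at $0$. For $\norm\theta\le1$ and a unit vector $v$, the function $\phi(\zeta)=\ip{v,F_X(\zeta\theta)}$ extends holomorphically to the strip $|\mathrm{Im}\,\zeta|<\pi/2$, where it satisfies
\begin{equation}\label{eq:strip}
|\phi(\zeta)|\le1/\cos(\mathrm{Im}\,\zeta).
\end{equation}
Indeed, each term of the denominator has real part at least $\cos(\mathrm{Im}\,\zeta)$ times its modulus, and the numerator is at most the sum of these moduli.

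\begin{lemma}\label{lem:resum}
For every $n\ge1$ there are $a_j\in[0,B^j]$, depending only on $n$ and $B$, such that for all $X$ and all $\norm\theta\le1$,
\[
\Big\lVert F_X(B\theta)-\sum_{j<n}a_jP_j(\theta)\Big\rVert\le4\exp\Big(-\frac n{e^B+1}\Big).
\]
\end{lemma}

\begin{proof}
The map $\zeta(w)=\log\frac{1+w}{1-w}$ sends the unit disc onto the strip, and $\cos(\mathrm{Im}\,\zeta(w))=(1-|w|^2)/|1-w^2|$. It takes the value $B$ at $w_0=1-\eta$, where $\eta=2/(e^B+1)$. By (\ref{eq:strip}),
\[
G(w):=\frac{\phi(\zeta(w))}{(1-w)^2}=\sum_{k\ge0}G_kw^k\qquad\text{satisfies}\qquad|G(w)|\le\frac1{(1-|w|)\,|1-w|}.
\]
Let $s=1-\eta/2$. Parseval's identity on the circle $|w|=s$ gives
\[
\sum_k|G_k|^2s^{2k}\le(1-s)^{-2}(1-s^2)^{-1}\le(2/\eta)^3.
\]
Since $w_0\le s^2$, Cauchy--Schwarz yields
\[
\Big|\sum_{k\ge n}G_kw_0^k\Big|\le\Big(\frac2\eta\Big)^{3/2}\frac{s^n}{\sqrt{1-s^2}}\le\frac4{\eta^2}\,e^{-n\eta/2}.
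\]
Thus $\phi(B)=\eta^2G(w_0)$ is within $4e^{-n\eta/2}$ of
\[
\eta^2\sum_{k<n}G_kw_0^k=\sum_{j<n}a_j\ip{v,P_j(\theta)}.
\]
Here $a_j$ is the Taylor series of $\eta^2\zeta(w)^j/(1-w)^2$, truncated below degree $n$ and evaluated at $w_0$. This series has nonnegative coefficients and its full sum at $w_0$ is $B^j$, so $0\le a_j\le B^j$. Taking the supremum over $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:unif}]
Apply Lemma~\ref{lem:resum} with $\theta=My/B$ and $n=\lceil(e^B+1)\log(8/\eps)\rceil$, so that its error is at most $\eps/2$.

We first reduce to rank one. Let $\be_1,\dots,\be_d$ be the standard basis. For $j\ge1$, $I\in[d]^j$ and $\sigma\in\{\pm1\}^j$, put $k_{I,\sigma}=\frac1j\sum_l\sigma_l\be_{I_l}$. By the polarization identity, the symmetric multilinear form of a homogeneous polynomial $Q$ of degree $j$ takes the value $\frac{j^j}{j!}\E_\sigma[\sigma_1\cdots\sigma_jQ(k_{I,\sigma})]$ at $(\be_{I_1},\dots,\be_{I_j})$, where $\sigma$ is uniform. Expand $P_j(\theta)$ in coordinates, and apply this identity both to $Q=P_j$ and to $Q=\ip{\cdot,\theta}^j$. By homogeneity,
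\[
P_j(\theta)=\Big(\frac{j^j}{j!}\Big)^2\sum_{I\in[d]^j}\E_{\sigma,\sigma'}\Big[\prod_l\sigma_l\sigma_l'\cdot P_j\big(k_{I,\sigma}k_{I,\sigma'}^\top\theta\big)\Big].
\]
So $\sum_{j<n}a_jP_j(\theta)$ is a fixed linear combination of at most $(4d)^n$ terms $P_j(R\theta)$, where $R$ has rank one and $\norm R\le1$ (for $j=0$ take $R=0$). Its total absolute weight is at most $S^n$, where $S=e^2Bd$.

By (\ref{eq:strip}), the function $c\mapsto\frac12\ip{v,F_X(cR\theta)}$ is bounded by $1$ on the complex unit disc. Hence its Taylor coefficients $\frac12\ip{v,P_j(R\theta)}$ are bounded by $1$. Lemma~\ref{lem:extract} with $\gamma=1/(120eS)$ lets us replace each $P_j(R\theta)$ by $\sum_i\beta_{ji}F_X(c_iR\theta)$, at a total error of at most $2S^n(120\gamma)^n=2e^{-n}\le\eps/2$.

After multiplying by $V$, we have approximated $T$ to within $\eps$ by a combination of heads $VF_X(c_iRMy/B)$. Their number and their total weight are both $(2Bd)^{O(n)}$. To make all value matrices have norm at most $1$, split each head of weight $b$ into $\lceil|b|\rceil$ equal copies.
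\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

We use the following result, stated for $\pm1$-valued functions with $+1$ meaning true.

\begin{theorem}[\citet{sherstovdnf}]\label{thm:dnf}
For every $\delta'\in(0,1)$ there are constants $w,c,C>0$ such that for all large $k$, some $f:\{\pm1\}^k\to\{\pm1\}$ has the following properties. It is computed by a DNF formula with at most $k^C$ terms, each with at most $w$ literals. No polynomial of degree less than $ck^{1-\delta'}$ is within $2/3$ of $f$ at every point.
\end{theorem}

Apply this with $\delta'=\delta/4$ and $k=\lfloor B^{2-\delta/4}\rfloor$, and put $D=ck^{1-\delta'}=\Omega_\delta(B^{2-3\delta/4})$. By linear programming duality, there is $\Psi:\{\pm1\}^k\to\R$ such that, under the uniform distribution,
\[
\E|\Psi|=1,\qquad\E[\Psi f]\ge\tfrac23,\qquad\hat\Psi(S)=0\ \text{ whenever }|S|<D,
\]
where $\hat\Psi(S)$ denotes a Fourier coefficient.

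Contexts will be indexed by $\omega=(j,\sigma)\in\{1,2\}^k\times\{\pm1\}^k$, and queries by $a\in\{\pm1\}^{k\times2}$. Write $a_\omega=(\sigma_ia_{i,j_i})_{i\le k}$. Let $\mu$ be the distribution of $(\omega,a)$ with density $(1+|\Psi(a_\omega)|)/2$ relative to the uniform one. The next lemma is a mean-square form of the approximate rank bound of \citet{sherstovpm}.

\begin{lemma}\label{lem:pattern}
If a real matrix $A$ satisfies $\E_\mu(A(\omega,a)-f(a_\omega))^2\le1/25$, then $\mathrm{rank}(A)\ge2^D/12$.
\end{lemma}

\begin{proof}
In this proof, expectations and norms refer to the uniform distribution. The hypothesis gives $\E(A-f)^2\le2/25$ and $\E|\Psi|(A-f)^2\le2/25$. Hence
\[
\norm A_2\le1+\tfrac{\sqrt2}5,\qquad\E[\Psi(a_\omega)A(\omega,a)]\ge\tfrac23-\tfrac{\sqrt2}5.
\]
For a function $\phi$ of $a$, define
\[
K\phi(\omega)=\E_a[\Psi(a_\omega)\phi(a)]=\sum_{S}\hat\Psi(S)\,\hat\phi(S_j)\prod_{i\in S}\sigma_i,\qquad S_j=\{(i,j_i):i\in S\}.
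\]
The set $S_j$ determines $S$, and for fixed $S$ it takes each of its values with probability $2^{-|S|}$. Since $|\hat\Psi(S)|\le1$,
\[
\norm{K\phi}_2^2=\sum_{|S|\ge D}\hat\Psi(S)^2\,\E_j\hat\phi(S_j)^2\le2^{-D}\norm\phi_2^2.
\]
Write $A(\omega,a)=\sum_{l\le R}A_l(\omega)\phi_l(a)$, with $R=\mathrm{rank}(A)$ and the $\phi_l$ orthonormal. Then
\[
\E[\Psi A]=\sum_l\E[A_l\,K\phi_l]\le\norm A_2\sqrt{R\,2^{-D}}.
\]
Comparing the two bounds on $\E[\Psi A]$ gives $R\ge2^D/12$.
\end{proof}

To connect heads with matrix rank, we use the classical fact that rotation-invariant polynomial kernels preserve ridge structure (compare \citet{logan,daniely}).

\begin{lemma}\label{lem:kernel}
Let $p\ge2$ and $L\ge1$ be integers. For a unit vector $y_0\in\R^p$, let $y$ have density proportional to $(1+\ip{y,y_0})^L$ on the unit sphere. Then $\E\norm{y-y_0}^2\le2p/L$. Moreover, if $\Pi$ is an orthogonal projection and $\phi$ is bounded and measurable, then $\E\phi(\Pi y)$ is a polynomial of degree at most $L$ in $\Pi y_0$.
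\end{lemma}

\begin{proof}
Under the uniform measure, $(1+\ip{y,y_0})/2$ is $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$ distributed. Under our density it is therefore $\mathrm{Beta}(L+\frac{p-1}2,\frac{p-1}2)$, which gives $\E\norm{y-y_0}^2=2(p-1)/(L+p-1)$.

For the second claim, note that the normalizing constant does not depend on $y_0$. Let $y$ be uniform, and expand
\[
\big(1+\ip{\Pi y,\Pi y_0}+\ip{\Pi^\perp y,\Pi^\perp y_0}\big)^L
\]
in powers of the last summand. Given $\Pi y$, the vector $\Pi^\perp y$ is rotation invariant within its subspace. So odd powers have conditional mean zero, and the power $2i$ has conditional mean $(1-\norm{\Pi y_0}^2)^i$ times a function of $\Pi y$. The conditional mean of the kernel is thus a polynomial of degree at most $L$ in $\Pi y_0$. Multiply it by $\phi(\Pi y)$ and integrate.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $p=2k+1$. For large $B$ we have $p+1\le d$, so we can fix orthonormal vectors $\be_0$, $\be_*$ and $\be_{i,1},\be_{i,2}$ for $i\le k$. Identify $\R^p$ with the span of all of them except $\be_0$.

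A term $t$ of the formula for $f(b)$ requires $b_i=t_i$ for all $i$ in a set $I_t$, where $1\le|I_t|\le w$. The context $X_\omega$ consists of the token $-\frac12\be_0$ and, for each term $t$, the token
\[
x_t=\frac12\be_0+\frac1{2w}\Big(\sum_{i\in I_t}t_i\sigma_i\be_{i,j_i}-(|I_t|-1)\be_*\Big).
\]
All of these lie in the unit ball. Define the unit vector $y_a=(\be_*+\sum_{i,l}a_{i,l}\be_{i,l})/\sqrt p$, and put $\Delta=B/(2w\sqrt p)=\Omega_\delta(B^{\delta/8})$. If $a_\omega$ violates exactly $u$ literals of $t$, then $B\ip{x_t,y_a}=\Delta(1-2u)$. Therefore
\[
2\ip{\be_0,F_{X_\omega}(By_a)}=\frac{\Sigma-1}{\Sigma+1},\qquad\Sigma=\sum_te^{B\ip{x_t,y_a}},
\]
where $\Sigma\ge e^\Delta$ if $f(a_\omega)=1$, and $\Sigma\le k^Ce^{-\Delta}$ otherwise. For large $B$, this quantity is within $1/20$ of $f(a_\omega)$.

The hard distribution draws $(\omega,a)\sim\mu$, takes the context $X_\omega$, and draws $y\in\R^p$ as in Lemma~\ref{lem:kernel}, with $y_0=y_a$ and $L=\lceil3200pB^2\rceil$. Suppose that $\hat T$ has $H$ heads of rank $r$ and mean squared error at most $1/400$. Define
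\[
A(\omega,a)=\E\big[\,2\ip{\be_0,\hat T(X_\omega,y)}\ \big|\ \omega,a\,\big].
\]
The function $y\mapsto2\ip{\be_0,F_{X_\omega}(By)}$ is $2B$-Lipschitz. By Jensen's inequality and the triangle inequality,
\[
\big(\E_\mu(A(\omega,a)-f(a_\omega))^2\big)^{1/2}\le\frac2{20}+2B\sqrt{\frac{2p}L}+\frac1{20}\le\frac15.
\]

On $\R^p$, head $h$ depends on $y$ only through an orthogonal projection $\Pi_hy$ of rank at most $r$, and $\Pi_h$ does not depend on $\omega$. By Lemma~\ref{lem:kernel}, every row $A(\omega,\cdot)$ is a sum over $h$ of polynomials of degree at most $L$ in $\Pi_hy_a$. Hence $\mathrm{rank}(A)\le H(L+1)^r$, and Lemma~\ref{lem:pattern} gives
\[
\log H\ge D\log2-\log12-r\log(L+1)=\Omega_\delta(B^{2-3\delta/4})-O(B^{2-\delta}\log B).
\]
This exceeds $B^{2-\delta}$ for large $B$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:uniflower}}

We plant a rare decoy token for each head with large logits, and this token captures the head's attention. The remaining heads are then nearly polynomials in a parameter of the context, whereas the target is not. We use Chebyshev's formula (see \citet{achieser}): for $a>1$, the least uniform error in approximating $1/(t+a)$ on $[-1,1]$ by polynomials of degree at most $n$ is
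\begin{equation}\label{eq:cheb}
\frac{(a-\sqrt{a^2-1})^n}{a^2-1}.
\end{equation}

Let the layer be $\sum_hV_hF_X(M_hy)$. In this proof, $O(\cdot)$ hides constants depending on $B$ and $\eps$. We have $n\ge1$ and $H\ge1$, and we may assume $H\le d^n$.

Let $\Pi_h$ be the projection onto the range of $M_h$. By Gaussian concentration and a union bound, with probability at least $3/4$ we have $\norm{\Pi_hg}\le\sqrt r+\sqrt{2\log(4H)}$ for all $h$. With probability at least $1/2$ we have $\norm g=\Omega(\sqrt d)$. So there is a unit vector $v$ with
\[
\gamma:=\max_h\norm{\Pi_hv}=O\big(\sqrt{r\log(d)/d}\,\big).
\]
If $\gamma>1/2$, then $d/(r\log d)=O(1)$ and the theorem holds for small enough $c$. Assume therefore that $\gamma\le1/2$. Fix the query $y=v$ and let $u_h=M_hv$, so that $|\ip{u_h,v}|\le\gamma\norm{u_h}$. Set
\[
\kappa=\frac{\eps e^{-2B}}{2H},\qquad L=2\log\frac{2H}{\kappa\eps}=O(\log d),
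\]
and call head $h$ \emph{large} if $\norm{u_h}>L$.

By repeating tokens and passing to a limit, the approximation guarantee extends to contexts whose tokens carry nonnegative weights. For $t\in[-1,1]$, let $X_t$ have weight $(1\pm t)/2$ on $\pm v$, and weight $\kappa$ on the decoy $u_h/\norm{u_h}$ for each large $h$. We examine the target and the heads as functions of $t$.

\emph{The target.} The decoys receive at most a fraction $\kappa He^{2B}=\eps/2$ of its attention. Hence $\ip{v,F_{X_t}(Bv)}$ is within $\eps$ of its value without them, which is
\[
\phi(t)=\frac{\sinh B+t\cosh B}{\cosh B+t\sinh B}=a-\frac{a^2-1}{t+a},\qquad a=\coth B.
\]

\emph{Large heads.} The tokens $\pm v$ receive at most a fraction $e^{(\gamma-1)\norm{u_h}}/\kappa\le e^{-L/2}/\kappa=\eps/(2H)$ of the attention of a large head. So $F_{X_t}(u_h)$ is within $\eps/H$ of a vector which does not depend on $t$.

\emph{Other heads.} Let $b=\ip{u_h,v}$, so that $|b|\le\gamma L$. The numerator of $F_{X_t}(u_h)$ is affine in $t$. Its denominator is $Q+t\sinh b$, where $Q\ge\cosh b$ does not depend on $t$. Put $\beta=\sinh(b)/Q$, so that $|\beta|\le|b|$. Since $1+\beta t$ divides $1-(-\beta t)^n$, the function $(1-(-\beta t)^n)F_{X_t}(u_h)$ is a polynomial in $t$ of degree at most $n$. It is within $(\gamma L)^n$ of $F_{X_t}(u_h)$.

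Sum over the heads, using $\norm{V_h}\le1$, and add the error $\eps$ of the layer. We find that $\phi$ is within $3\eps+H(\gamma L)^n$ of a polynomial of degree at most $n$ on $[-1,1]$. By (\ref{eq:cheb}), this error is at least
\[
\big(a-\sqrt{a^2-1}\big)^n=\Big(1+\frac2{e^B-1}\Big)^{-n}\ge\exp\Big(-\frac{2n}{e^B-1}\Big)\ge4\eps.
\]
Thus $H(\gamma L)^n\ge\eps$. Since $(\gamma L)^2=O(r\log^3(d)/d)$, the theorem follows.\qed

\appendix

\section{Nearest Neighbors for All Context Lengths}\label{app:nn}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Thm.~\ref{thm:unif} approximates $F_X(By)$ uniformly in $N$ for every $B$. It therefore suffices to show that
\[
\sup_N\ \E\norm{F_X(By)-\mathrm{NN}(X,y)}^2\to0\qquad\text{as }B\to\infty.
\]
Fix $\eta\in(0,1)$, and let $p>0$ be the probability that a token lies within distance $\eta$ of $y$. Choose $N_0$ so that for every $N\ge N_0$, with probability at least $1-\eta^2$, at least $pN/2$ tokens do so.

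Recall that $\ip{x,y}=1-\norm{x-y}^2/2$ on the sphere. On the above event, the tokens farther than $2\eta$ from $y$ thus receive at most a fraction $(2/p)e^{-3B\eta^2/2}$ of the attention. This is at most $\eta$ once $B$ exceeds a threshold which does not depend on $N$. In that case $\norm{F_X(By)-y}\le4\eta$ and $\norm{\mathrm{NN}(X,y)-y}\le\eta$. The mean squared error is then at most $25\eta^2+4\eta^2$ for all $N\ge N_0$.

For each of the finitely many $N<N_0$, the nearest token is almost surely unique, so the error tends to $0$ by dominated convergence. Since $\eta$ was arbitrary, the corollary follows.
\end{proof}

\end{document}
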